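\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Re{\mathrm{Re}\,}

\begin{document}

\title{\bf Converse theorems for the increment ratio estimator of the memory parameter and its goodness-of-fit test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive estimator and the test of Bardet and Dola (2012) treat the stability of the increment ratio (IR) statistic across windows as evidence of a power law spectrum. We determine what this stability implies for an arbitrary stationary Gaussian sequence. Firstly, the mean of the statistic converges to the value attached to a memory parameter $d$ if and only if the spectral measure is regularly varying with index $1-2d$, apart from exactly one exception for each $d<0$, a $3$-adically self-similar process. Hence the IR estimator is consistent precisely on the domain of attraction of fractional Brownian motion. Secondly, outside this exception, a polynomially small bias forces a pure power law with a logarithmic remainder. The optimal exponent of the remainder is $1/(2\mu-2)$, where $\mu$ is the irrationality exponent of $\log 3/\log 2$. Finally, we describe the alternatives that the test detects at its full rate, and we construct one against which it has no power.
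\end{abstract}

\section{Introduction}
Semiparametric estimators of the memory parameter $d$ are usually justified by direct theorems: the spectral density is assumed to behave like $|\lambda|^{-2d}$ at the origin, and the estimator is shown to converge to $d$. This is the case of the increment ratio (IR) statistic. Surgailis {\it et al.} (2008), who introduced it, derive its consistency from a limit theorem for the partial sums and its asymptotic normality from an expansion of the spectral density. Bardet and Surgailis (2011) start from the existence of a tangent process. Bardet and Dola (2012, 2016) compute the statistic for the windows $m,2m,\ldots,pm$, select the window for which the $p$ values agree best, and accept the model when the disagreement is small.

This last procedure uses the implication in the opposite direction, which does not seem to have been studied. {\em If the increment ratios settle down as the window grows, must the process have a memory parameter?} For a statistic comparing the scales $m$ and $2m$ the answer is negative, since log-periodic oscillations go unnoticed (see Section \ref{Ex}). But a single increment ratio involves the three scales $m$, $2m$ and $3m$, and we shall see that the answer is governed by the arithmetic of the numbers $2$ and $3$.

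The closest earlier results are of three kinds. Deligiannidis and Utev (2013) proved that the variance of the partial sums is regularly varying if and only if the spectral measure is, and that convergence along dyadic times is not enough. Theorems deducing regular variation from the convergence of a ratio are called Mercerian; see Drasin and Shea (1976) and, for the ratio of two Mellin convolutions, Bingham and Inoue (1999). They concern a continuous scale parameter and rest on a priori growth conditions. Here the windows are integers, no growth condition is imposed, and the expected conclusion does have an exception. This exception is one of the almost periodic self-similar sequences found by Gefferth {\it et al.} (2004) and studied by Shen and Zhang (2021). \\
~\\
We give three converse theorems. In Section \ref{Lim} we find all the stationary Gaussian sequences whose mean IR converges to the value attached to some $d\in(-0.5,0.5)$, and we deduce the exact domain of consistency of the estimator. In Section \ref{Rate} we show what a polynomial rate for this convergence implies for the spectral measure, with an optimal exponent. In Section \ref{Test} we study the goodness-of-fit test under fixed alternatives, whereas the limit theorems of Bardet and Dola (2012) concern the null hypothesis. Section \ref{Proofs} contains the proofs.

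\section{The limits of the increment ratio statistic}\label{Lim}
Throughout the paper $X=(X_t)_{t\in\Z}$ satisfies the following assumption.\\
~\\
{\bf Assumption $G$:} {\em $X$ is a centered stationary Gaussian sequence, it is not periodic, and $\Cov(X_0,X_k)=\int\cos(kx)\,F(dx)$ for a finite measure $F$ on $(0,\pi]$.}\\
~\\
We write $F(\lambda):=F((0,\lambda])$, and $f$ for the density of $F$ when there is one. Nothing is lost with this assumption: the statistic ignores a mean and a spectral atom at $0$, and it is undefined when $m$ is a period of $X$. In comparison, Assumption $S(d,\beta)$ of Bardet and Dola (2012) requires a density such that $f(\lambda)=c_0\lambda^{-2d}+c_1\lambda^{-2d+\beta}+O(\lambda^{-2d+\beta+\varepsilon})$ and $f'(\lambda)=O(\lambda^{-2d-1})$, with $c_0,\beta,\varepsilon>0$.

Let $S_n:=X_1+\cdots+X_n$, $v(n):=\Var\,S_n$, $V_m^2:=\Var(S_{2m}-2S_m)>0$ and $Y_m(k):=(S_{k+2m}-2S_{k+m}+S_k)/V_m$. The IR statistic is
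$$
IR_N(m):=\frac1{N-3m}\sum_{k=0}^{N-3m-1}\psi\big(Y_m(k),Y_m(k+m)\big),\qquad \psi(x,y):=\frac{|x+y|}{|x|+|y|}.
$$
Its mean does not depend on $N$. From Surgailis {\it et al.} (2008), $\E\,IR_N(m)=\Lambda(\rho_m)$, where
\begin{equation}\label{rhom}
\rho_m:=\Cov\big(Y_m(0),Y_m(m)\big)=\frac{4v(2m)-v(3m)-7v(m)}{2\,(4v(m)-v(2m))}
\end{equation}
and $\Lambda(r):=\frac2\pi\arctan\sqrt{\frac{1+r}{1-r}}+\frac1\pi\sqrt{\frac{1+r}{1-r}}\log\frac2{1+r}$. The function $\Lambda$ is a homeomorphism from $[-1,1]$ onto $[0,1]$, with $\Lambda'>0$ on $(-1,1)$. For the fractional Gaussian noise (fGn) with memory parameter $d$, $v(n)$ is proportional to $n^h$ with
$$
h:=2d+1,\qquad\mbox{and therefore}\qquad \rho_m=\rho(d):=\frac{9-3^h}{2(4-2^h)}-2 .
$$
We have $\rho'>0$, because $(9-3^h)/(4-2^h)$ is the slope of a chord of the strictly convex function $z^{\log3/\log2}$. Moreover $\rho(-0.5)=-2/3$ and $\rho(0)=-1/2$, and $\rho(0.5)$ is defined by continuity. With $\Lambda_0:=\Lambda\circ\rho$, the IR estimator is $\widehat d_N(m):=\Lambda_0^{-1}(IR_N(m))$, truncated at $\pm0.5$. A deterministic sequence of windows $m=m_N$ is called {\em admissible} if $m\to\infty$ and $N/m\to\infty$.

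The fGn is not the only process for which $\rho_m$ is constant. Let $\ell$ be a prime, let $0<\varepsilon<1$, and let $\zeta_{k,j}$, $k\geq1$, $j\in\Z/\ell^k\Z$, be independent standard Gaussian variables. Define
\begin{equation}\label{adic}
X^{(\ell,\varepsilon)}_t:=A_t-A_{t-1},\qquad A_t:=\sum_{k\geq1}\sqrt{(1-\varepsilon)\varepsilon^{k-1}/2}\ \zeta_{k,\,t\bmod\ell^k}.
\end{equation}
For this process $v(n)=\varepsilon^k$, where $\ell^k$ is the largest power of $\ell$ dividing $n$. Thus $v$ is a power of the $\ell$-adic absolute value instead of the usual one. By (\ref{rhom}), for every $m$,
\begin{equation}\label{rhoadic}
\rho_m=-\frac{4-2\varepsilon}{4-\varepsilon}\ \mbox{ if }\ell=2,\qquad
\rho_m=-\frac{3+\varepsilon}6\ \mbox{ if }\ell=3,\qquad
\rho_m=-\frac23\ \mbox{ if }\ell\geq5 .
\end{equation}
For $\ell=3$ these are exactly the values $\rho(d)$ with $-0.5<d<0$. Our first result states that there is no other obstruction.

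\begin{thm}\label{main}
Let Assumption $G$ hold and $-0.5<d<0.5$. Then $\E\,IR_N(m)\to\Lambda_0(d)$ as $m\to\infty$ if and only if one of the following holds:
\begin{itemize}
\item[(R)] $F(\lambda)$ is regularly varying at $0$ with index $1-2d$;
\item[(T)] $d<0$ and $X$ is distributed as a constant multiple of $X^{(3,\varepsilon)}$, with $\varepsilon=-3-6\rho(d)$.
\end{itemize}
\end{thm}

\noindent In case (T) the statistic has the right mean but does not concentrate around it. This leads to a statement without exception.

\begin{cor}\label{cons}
Let Assumption $G$ hold and $-0.5<d<0.5$. The following are equivalent:
\begin{enumerate}
\item $\widehat d_N(m)\to d$ in probability for every admissible sequence;
\item $\widehat d_N([N^\alpha])\to d$ in probability for some $\alpha\in(0,1)$;
\item $F(\lambda)$ is regularly varying at $0$ with index $1-2d$;
\item the finite dimensional distributions of $(S_{[nt]}/\sqrt{v(n)})_{t\geq0}$ converge to those of the standard fractional Brownian motion with Hurst parameter $d+0.5$.
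\end{enumerate}
\end{cor}

\noindent The implication from 4 to 1 is essentially due to Surgailis {\it et al.} (2008), and the equivalence of 3 and 4 to Deligiannidis and Utev (2013). The new point is that 2 implies them. Limits lying below the range of $\Lambda_0$ can only come from the prime $2$:

\begin{prop}\label{dyadic}
If Assumption $G$ holds and $\rho_m\to r<-2/3$, then $F$ is carried by the frequencies $2\pi j/2^k$, $j,k\geq 1$, and $\rho_m=r$ for all $m$. Every $r\in(-1,-2/3)$ occurs.
\end{prop}

\begin{rem}
We do not classify the processes with limit $\rho(-0.5)=-2/3$. By (\ref{rhom}), they include the increments of every nonperiodic stationary Gaussian sequence whose spectral measure on the circle is invariant under $x\mapsto2x$ and $x\mapsto3x$. Describing these measures is Furstenberg's $\times2,\times3$ problem.
\end{rem}

\section{From the bias of the statistic to the spectral measure}\label{Rate}
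Under Assumption $S(d,\beta)$ the bias $\E\,IR_N(m)-\Lambda_0(d)$ is bounded by a negative power of $m$, and the adaptive choice of the window relies on this. Conversely, such a bias removes the slowly varying factor allowed in (R), but it does not restore a polynomial remainder.

Let $\theta:=\log3/\log2$, and let $\mu$ be its irrationality exponent, that is, the supremum of the numbers $\mu'$ such that $|\theta-j/n|<n^{-\mu'}$ for infinitely many fractions $j/n$. One has $\mu\geq2$ by Dirichlet's theorem, and $\mu<\infty$ by the theory of linear forms in logarithms (see for instance Bugeaud, 2015). Put
$$
\gamma^*:=\frac1{2\mu-2}\in(0,1/2].
$$

\begin{thm}\label{rate}
Let $-0.5<d<0.5$.
\begin{enumerate}
\item Suppose that Assumption $G$ holds, that (T) does not hold, and that $\E\,IR_N(m)=\Lambda_0(d)+O(m^{-\beta})$ for some $\beta>0$. Then there exists $c_F>0$ such that, for every $\gamma<\gamma^*$,
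\begin{equation}\label{logrem}
F(\lambda)=c_F\,\lambda^{1-2d}\big(1+O(|\log\lambda|^{-\gamma})\big)\qquad(\lambda\to0).
\end{equation}
\item There exists a process $X^*$ satisfying Assumption $G$, with a positive continuous spectral density on $(0,\pi]$ equivalent to $\lambda^{-2d}$ at $0$, such that
$$
\E\,IR_N(m)=\Lambda_0(d)\quad\mbox{for all }m\geq1,
$$
and for which (\ref{logrem}) is false for every $\gamma>\gamma^*$.
\end{enumerate}
\end{thm}

\begin{rem}
The exponent depends neither on $d$ nor on $\beta$, and it does not improve when the bias vanishes identically. A recent preprint of Chudnovsky (2026, Theorem 11.1) gives $\mu\leq3$, hence $\gamma^*\geq1/4$; our proofs do not use this bound. The conjecture $\mu=2$ is equivalent to the validity of part 1 for all $\gamma<1/2$. The case $\gamma=\gamma^*$ is left open. A similar dependence on Diophantine approximation was found by Su (1998) for the random walk generated by an irrational rotation.
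\end{rem}

\section{The goodness-of-fit test under fixed alternatives}\label{Test}
\subsection{What the test detects}
Let $B$ be a fractional Brownian motion with Hurst parameter $d+0.5$, and $Z^{(j)}(t):=B(t+2j)-2B(t+j)+B(t)$. Let $\Gamma_p(d)$ be the $p\times p$ matrix with entries
$$
\int_{\R}\Cov\Big(\psi\big(Z^{(i)}(0),Z^{(i)}(i)\big),\,\psi\big(Z^{(j)}(t),Z^{(j)}(t+j)\big)\Big)\,dt .
$$
Bardet and Dola (2012, Property 2.1) proved that under Assumption $S(d,\beta)$, in particular for the fGn, and for every admissible sequence,
\begin{equation}\label{clt}
\sqrt{N/m}\,\big(IR_N(jm)-\E\,IR_N(jm)\big)_{1\leq j\leq p}\stackrel{\cal L}{\longrightarrow}{\cal N}(0,\Gamma_p(d)).
\end{equation}
Put $\widehat D:=(\widehat d_N(jm))_{1\leq j\leq p}$, $J_p:=(1,\ldots,1)'$ and $\widehat\Sigma:=\Lambda_0'(\widehat d_N(m))^{-2}\,\Gamma_p(\widehat d_N(m))$. Their test statistic is
$$
\widehat T_N(m):=\frac Nm\,\min_{x\in\R}\ (\widehat D-xJ_p)'\,\widehat\Sigma^{-1}(\widehat D-xJ_p),
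$$
to be compared with a $\chi^2(p-1)$ quantile (its value when $\widehat d_N(m)=\pm0.5$ will play no role). The invertibility of $\Gamma_p(d)$ is an assumption in their paper, and we first remove it.

\begin{property}\label{posdef}
For every $p\geq1$, the matrix $\Gamma_p(d)$ is positive definite and continuous in $d\in(-0.5,0.5)$.
\end{property}

\noindent We consider alternatives without narrow spectral peaks near $0$, for which the mean IR stays inside the range of $\Lambda_0$.\\
~\\
{\bf Assumption $G'$:} {\em Assumption $G$ holds, $F$ has a density such that $\lambda f(\lambda)\leq C\int_{\lambda/2}^\lambda f(x)dx$ for small $\lambda$, and $\rho(-0.5)<\liminf\rho_m\leq\limsup\rho_m<\rho(0.5)$.}\\
~\\
A {\em profile} of $X$ is a pointwise limit on $(0,\infty)$ of the functions $t\mapsto V^2_{[Mt]}/V^2_M$ along a sequence of integers $M\to\infty$. It is {\em fractional} if it equals $t^{2d+1}$ for some $d\in(-0.5,0.5)$, which may depend on the sequence. We say that the test {\em detects} $X$ along an admissible sequence if $\Pr(\widehat T_N(m)\geq cN/m)\to1$ for some $c>0$. Its power then tends to $1$.

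\begin{thm}\label{power}
Let Assumption $G'$ hold.
\begin{enumerate}
\item Let $p\geq3$. If some profile is not fractional, the test detects $X$ along some admissible sequence. Otherwise $\widehat T_N(m)=o_P(N/m)$ along every admissible sequence.
\item If no profile is fractional, there exists $p_0$ such that for $p\geq p_0$ the test detects $X$ along every admissible sequence. Otherwise there is an admissible sequence along which $\widehat T_N(m)=o_P(N/m)$ for every $p$.
\end{enumerate}
\end{thm}

\noindent A statistic of order $o_P(N/m)$ may still tend to infinity for some windows. This does not happen for the process $X^*$ of Theorem \ref{rate}, although its behavior at the origin violates every Assumption $S(d',\beta)$.

\begin{prop}\label{blind}
For the process $X^*$, for every $p\geq2$ and every admissible sequence, $\widehat T_N(m)\stackrel{\cal L}{\longrightarrow}\chi^2(p-1)$. The asymptotic power of the test is therefore equal to its level.
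\end{prop}

\noindent These results concern deterministic windows. We do not study the data-driven window under the alternative.

\subsection{Examples}\label{Ex}
Both examples use the classical integral
\begin{equation}\label{gs}
g(s):=\int_0^\infty(2-2\cos y)\,y^{-1-s}dy=\frac{\pi}{\Gamma(1+s)\sin(\pi s/2)}\neq0\qquad(0<\Re s<2).
\end{equation}

\noindent{\bf Log-periodic spectra:} Let $f(\lambda)=\lambda^{-2d}(1+\varepsilon\cos(\tau\log\lambda))$, with $\tau>0$ and $\varepsilon>0$ small. A change of variable in the spectral representation of $v$ gives
$$
v(n)=n^h\big(g(h)+\varepsilon\,\Re(g(h+i\tau)n^{i\tau})+o(1)\big).
$$
Hence Assumption $G'$ holds. Since $V_m^2=4v(m)-v(2m)$ and $2^{h+i\tau}\neq4$, no profile is fractional, so that for $p$ large the test is consistent along every admissible sequence. Now take $\tau=2\pi/\log2$. Then $\rho_{2m}-\rho_m\to0$, and (\ref{Tdelta}) below shows that part 1 of Theorem \ref{power} is false for $p=2$. Moreover $V^2_{2m}/V_m^2\to2^h$ although (R) fails, so that Theorem \ref{main} has no analogue for the dyadic variance ratio.\\
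~\\
{\bf A slowly drifting exponent:} Let $f(\lambda)=\exp\big(\frac12\int_0^{\log(\pi/\lambda)}\sin\log(1+u)\,du\big)$. Along a sequence such that $\frac14\sin\log\log M\to d$, the ratio $f(y/M)/f(1/M)$ tends to $y^{-2d}$, and it is bounded by $\max(y,1/y)^{1/2}$. Thus $v([Mt])/v(M)\to t^{2d+1}$. Assumption $G'$ holds and every profile is fractional. The test never detects this process in the above sense, although $\rho_m$ oscillates between $\rho(-1/4)$ and $\rho(1/4)$.

\section{Proofs}\label{Proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\nu(dx):=F(dx)/(4\sin^2(x/2))$, so that $\int x^2\nu(dx)<\infty$. For real $t\geq0$ put
$$
v(t):=\int\big(2\sin\tfrac{tx}2\big)^2d\nu,\quad W(t):=\int\big(2\sin\tfrac{tx}2\big)^4d\nu,\quad U(t):=\int\big(2\sin\tfrac{tx}2\big)^6d\nu,\quad \Phi(t):=\int\min(1,(tx)^4)\,d\nu .
$$
For integers $m$, $v(m)=\Var\,S_m$, $W(m)=V_m^2$ and $U(m)=2(1-\rho_m)V_m^2$. For all $t$,
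\begin{equation}\label{WU}
W(t)=4v(t)-v(2t),\qquad U(t)=15v(t)-6v(2t)+v(3t).
\end{equation}
Moreover $U\leq4W\leq64\,\Phi$, the function $\Phi$ is nondecreasing, and $\Phi(ut)\leq\max(1,u^4)\Phi(t)$. By Minkowski's inequality in $L^2(\nu)$, the functions $\sqrt v$, $\sqrt W$ and $\sqrt U$ are Lipschitz. Hence
\begin{equation}\label{round}
|W(t)-W([t])|+|U(t)-U([t])|\leq C\big(\sqrt{W(t)}+\sqrt{W([t])}\big)\leq C\sqrt{\Phi(t)}.
\end{equation}
Given $r\in[-1,1]$, let $a:=7+8r$, $b:=4+2r$ and
$$
q(u):=\big(2\sin\tfrac u2\big)^6-2(1-r)\big(2\sin\tfrac u2\big)^4=8+12r-2\,(\cos3u-b\cos2u+a\cos u).
$$
Then
\begin{equation}\label{e}
e(t):=\int q(tx)\,d\nu=U(t)-2(1-r)W(t)=v(3t)-b\,v(2t)+a\,v(t),\qquad e(m)=2(r-\rho_m)V_m^2 .
\end{equation}
When $r=\rho(d)$ with $|d|<0.5$, the numbers $a$ and $b$ are positive, and we set
$$
P(s):=3^s-b\,2^s+a .
$$
On the real line $2^{-s}P(s)$ is strictly convex and vanishes at $h$ and $2$. Hence these are the only real zeros of $P$, they are simple, and $P<0$ between them.

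The cases of a finite and of an infinite measure $\nu$ are treated separately.

\begin{property}\label{finite}
Suppose that $\nu$ is finite and $\rho_m\to r\neq-2/3$. Let $\ell=3$ if $r>-2/3$ and $\ell=2$ if $r<-2/3$. Then $\nu$ is carried by the frequencies $2\pi j/\ell^k$, and $\rho_m=r$ for all $m$. If $\ell=3$, then $r<-1/2$ and $X$ is distributed as a multiple of $X^{(3,-3-6r)}$.
\end{property}

\begin{proof}[Proof of Property \ref{finite}]
{\bf Step 1:} Since $W$ is bounded, $e(m)\to0$. The Ces\`aro limit $\bar q(z)$ of the sequence $(q(mz))_m$ depends only on the order of $z$ in $\R/2\pi\Z$. It equals $0$ for order $1$, $16+16r$ for order $2$, $6+12r$ for order $3$, and $8+12r$ in all other cases. Thus $\bar q(z)$ has the sign of $8+12r$ and is bounded away from $0$, unless $z$ has order $1$ or $\ell$. Averaging $e(\ell^km)$ over $m$ gives $\int\bar q(\ell^kx)\,d\nu=0$, and therefore
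$$
\nu\{x:\ \ell^{k+1}x\notin2\pi\Z\}\leq C\,\nu\{x:\ x\mbox{ has order }\ell^{k+1}\}\qquad(k\geq0).
$$
The sets on the right are disjoint, so their masses tend to $0$. This proves the first claim.

It follows that $v$, restricted to the integers, is a uniform limit of sequences whose periods are powers of $\ell$. So it extends to a continuous nonnegative function on the ring $\Z_\ell$ of $\ell$-adic integers. Hence $e(m)=\lim_ke(m+\ell^k)=0$, that is $\rho_m=r$, and by density
\begin{equation}\label{exact}
v(3z)=b\,v(2z)-a\,v(z)\qquad(z\in\Z_\ell).
\end{equation}
{\bf Step 2:} Let $\ell=3$, so that $a,b>0$. For a character $\chi$ of the compact group $\Z_3^\times$, put $\widehat v_k(\chi):=\int v(3^ku)\overline{\chi(u)}\,du$, where $du$ is the Haar probability. By (\ref{exact}),
$$
\widehat v_k(\chi)=(b\chi(2)-a)^k\,\widehat v_0(\chi).
$$
Since $v(3^k)\geq W(3^k)/4>0$, we have $\widehat v_k(1)>0$ for all $k$. Thus $\varepsilon:=b-a=-3-6r$ is positive, and $\varepsilon<1$ because $r>-2/3$. The number $2$ is a primitive root modulo every power of $3$. So if $\chi\neq1$, then $\chi(2)\neq1$ and $|b\chi(2)-a|>\varepsilon$. On the other hand $|\widehat v_k(\chi)|\leq\widehat v_k(1)=\varepsilon^k\widehat v_0(1)$, because $v\geq0$. Letting $k\to\infty$ gives $\widehat v_0(\chi)=0$. Hence $v(3^ku)=\varepsilon^kv(1)$ for every unit $u$. Finally, $v$ determines the law of $X$.
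\end{proof}

\begin{property}\label{compact}
Suppose that $\nu$ is infinite. Then $\limsup\rho_m\geq-2/3$. Suppose moreover that
\begin{equation}\label{inside}
-2/3<\liminf\rho_m\leq\limsup\rho_m<1 .
\end{equation}
Then every sequence of integers $M\to\infty$ has a subsequence along which, locally uniformly in $t>0$,
$$
\frac{V^2_{[Mt]}}{\Phi(M)}\to W_*(t)>0\qquad\mbox{and}\qquad\rho_{[Mt]}\to\rho_*(t):=1-\frac{U_*(t)}{2W_*(t)}.
$$
Here $W_*$ and $U_*$ are defined like $W$ and $U$, from a measure $\nu_*$ on $(0,\infty)$ such that $\int\min(1,y^4)\,d\nu_*=1$. We call $\nu_*$ a tangent measure.
\end{property}

\begin{proof}[Proof of Property \ref{compact}]
{\bf Step 1:} Note that $\Phi(t)\to\infty$. From $\int_0^\infty e^{-u}\cos(uy)du=(1+y^2)^{-1}$ we obtain
\begin{equation}\label{abel}
\int_0^\infty e^{-u}\,(U-\kappa W)(Mu)\,du=\int w(Mx)\Big(\frac{30M^2x^2}{1+9M^2x^2}-\kappa\Big)d\nu,\qquad w(y):=\frac{24y^4}{(1+y^2)(1+4y^2)}.
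\end{equation}
The function $w$ lies between two positive multiples of $\min(1,y^4)$.

If $\limsup\rho_m<-2/3$, then $U(m)\geq\kappa W(m)$ for some $\kappa>10/3$ and all large $m$. By (\ref{round}), the left side of (\ref{abel}) is at least $-C(1+\sqrt{\Phi(M)})$, while the right side is at most $-c\,\Phi(M)$. This is impossible, which proves the first claim.\\
{\bf Step 2:} Under (\ref{inside}), $U(m)\leq\kappa W(m)$ for some $\kappa\in(0,10/3)$ and all large $m$. So (\ref{abel}) is at most $C(1+\sqrt{\Phi(M)})$. For a large constant $A$, the integrand on the right is at least $c$ when $Mx\geq A$, and it is always at least $-24\kappa(Mx)^4$. Taking $M=At$ gives
$$
\nu\{x\geq1/t\}\leq C\int_{x<1/t}(tx)^4d\nu+C\big(1+\sqrt{\Phi(t)}\big).
$$
The function $\Phi$ is locally Lipschitz, and $t\Phi'(t)=4\int_{x<1/t}(tx)^4d\nu$ almost everywhere. Hence there exist $\delta>0$ and $t_0$ such that $t\Phi'(t)\geq\delta\,\Phi(t)$ for almost all $t\geq t_0$. It follows that
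\begin{equation}\label{increase}
\Phi(ut)\geq u^\delta\,\Phi(t)\qquad(u\geq1,\ t\geq t_0).
\end{equation}
{\bf Step 3:} Let $\pi_M$ be the image under $x\mapsto Mx$ of the probability measure $\min(1,(Mx)^4)\nu(dx)/\Phi(M)$. For $u\geq1$ and $M\geq ut_0$,
$$
\pi_M([u,\infty))\leq\Phi(M/u)/\Phi(M)\leq u^{-\delta}.
$$
So along a subsequence $\pi_M$ converges weakly to a probability $\pi_*$ on $[0,\infty)$. Put $\alpha:=\pi_*(\{0\})$, and $\nu_*(dy):=\pi_*(dy)/\min(1,y^4)$ on $(0,\infty)$. The kernels defining $W$, $U$ and $\Phi$, once divided by $\min(1,y^4)$, are continuous in $(t,y)\in[0,\infty)^2$ and bounded for bounded $t$. Hence, locally uniformly in $t$,
$$
\frac{W(Mt)}{\Phi(M)}\to\alpha t^4+W_*(t),\qquad\frac{U(Mt)}{\Phi(M)}\to U_*(t),\qquad\frac{\Phi(Mt)}{\Phi(M)}\to\alpha t^4+\int\min(1,(ty)^4)\,d\nu_* .
$$
By (\ref{round}), $Mt$ may be replaced by $[Mt]$ in the first two limits. Since $\limsup\rho_m<1$, we get $U_*(t)\geq c\,\alpha t^4$. But $U_*(t)=o(t^4)$ as $t\to\infty$ by dominated convergence, so $\alpha=0$. The third limit and (\ref{increase}) now show that $\nu_*$ is infinite. If $W_*(t)=0$ for some $t>0$, then $\nu_*$ is carried by the positive multiples of $2\pi/t$ and is finite. Hence $W_*>0$, and the convergence of $\rho_{[Mt]}$ follows.
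\end{proof}

\noindent We use the following case of the theorem of Deny (1960). {\em Let $\sigma$ be a finitely supported positive measure on $\R$ whose support generates a dense subgroup. Every positive Radon measure $\omega$ such that $\omega=\omega*\sigma$ has a density which is a positive mixture of the exponentials $u\mapsto e^{-su}$, where $s$ is real and $\int e^{sz}\sigma(dz)=1$.} Passing to scaling limits and then solving a convolution equation is the classical strategy for Mercerian theorems, as in Drasin and Shea (1976).

\begin{property}\label{rigid}
Let $\nu_*$ be a tangent measure and $|d|<0.5$. Then $\rho_*\equiv\rho(d)$ if and only if $W_*(t)=W_*(1)\,t^h$ for all $t>0$. In this case $\nu_*$ is a multiple of $y^{-1-h}dy$.
\end{property}

\begin{proof}[Proof of Property \ref{rigid}]
Let $r=\rho(d)$, and suppose that $\rho_*\equiv r$, that is $\int q(ty)\,d\nu_*=0$ for all $t$. A function $\phi\in C_c^\infty(0,\infty)$ can be written $\phi(y)=\int_0^\infty\check\phi(t)\cos(ty)dt$, where $\check\phi$ decreases rapidly and $\int_0^\infty\check\phi=0$. Since $|q(ty)|\leq C(1+t^4)\min(1,y^4)$, Fubini's theorem gives
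$$
\int\big(\phi(3y)-b\,\phi(2y)+a\,\phi(y)\big)\,d\nu_*=0 .
$$
Thus the image $\omega$ of $\nu_*$ under the logarithm satisfies $\omega=\omega*\sigma$, with $\sigma=b^{-1}(\delta_{\log(3/2)}+a\,\delta_{-\log2})$. As $\theta$ is irrational, Deny's theorem applies, and the condition on $s$ reads $P(s)=0$. Therefore
$$
\nu_*(dy)=(A_1y^{-1-h}+A_2y^{-3})\,dy,\qquad A_1,A_2\geq0 .
$$
For $0<s<2$, and by continuity for $s=2$,
$$
\int_0^\infty q(y)y^{-1-s}dy=2\Big(r-\rho\big(\tfrac{s-1}2\big)\Big)\int_0^\infty\big(2\sin\tfrac y2\big)^4y^{-1-s}dy .
$$
This vanishes for $s=h$ but not for $s=2$. Since $\int q\,d\nu_*=0$, we get $A_2=0$.

Conversely, suppose that $W_*(t)=W_*(1)t^h$. By (\ref{WU}), $4U(t)-U(2t)=15W(t)-6W(2t)+W(3t)$, and this identity passes to $U_*$ and $W_*$. Since $15-6\cdot2^h+3^h=2(1-r)(4-2^h)$, the function $D:=U_*-2(1-r)W_*$ satisfies $D(2t)=4D(t)$. But $|D(t)|\leq Ct^h$ with $h<2$, so $D(t)=\lim_k4^{-k}D(2^kt)=0$.
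\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem 1.1 of Deligiannidis and Utev (2013), (R) holds if and only if the sequence $v(n)$ is regularly varying with index $h$. The sufficiency of (R) and of (T) then follows from (\ref{rhom}) and (\ref{rhoadic}).

Conversely, suppose that $\rho_m\to\rho(d)$. If $\nu$ is finite, Property \ref{finite} gives (T). If $\nu$ is infinite, Properties \ref{compact} and \ref{rigid} show that $V^2_{[Mt]}/V_M^2\to t^h$ along the full sequence of integers. So $W(m)$ is regularly varying with index $h$. As $F$ has no atom at $0$, $v(n)=o(n^2)$, and (\ref{WU}) gives $v(m)=\sum_{k\geq0}4^{-k-1}W(2^km)$. Since $W(2m)/W(m)\to2^h<4$, dominated convergence yields $v(m)/W(m)\to1/(4-2^h)$. Hence (R) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cons}]
For a Gaussian sequence, 4 is equivalent to the regular variation of $v$ with index $h$, and hence to 3. Under 3, the measure $\nu$ is infinite, $\rho_m\to\rho(d)$, and the tangent measures have no atoms by Property \ref{rigid}. Lemma \ref{lln} below then gives 1, which implies 2.

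Assume 2. The statistic is bounded and $[N^\alpha]$ takes every large integer value, so $\rho_m\to\rho(d)$. By Theorem \ref{main} it remains to exclude $X=X^{(3,\varepsilon)}$ with $d<0$. Consider the $N$ such that $m=[N^\alpha]\equiv1\bmod3$. By (\ref{adic}),
$$
V_mY_m(k)=y_k+y'_{m,k},
$$
where $y_k$ is a fixed multiple of $\zeta_{1,k+2}-2\zeta_{1,k+1}+\zeta_{1,k}$, and $y'_{m,k}$ is independent of $(y_k)$, centered, with variance at most $4$. The sequence $(y_k)$ has period $3$, and the support of $(y_0,y_1,y_2)$ is the plane $y_0+y_1+y_2=0$. The event $\Omega_K$ that this vector is within distance $1$ of $(K,-K,0)$ has a positive probability, which does not depend on $N$. The function $\psi$ is homogeneous of degree $0$, continuous outside the origin, and $\psi(-1,0)=\psi(0,1)=1$. So the terms of $IR_N(m)$ with $k\equiv1,2\bmod3$ have conditional means given $\Omega_K$ tending to $1$ as $K\to\infty$, uniformly in $m$ and $k$. For $K$ large, $\liminf\E[IR_N(m)\mid\Omega_K]\geq0.6$ along these $N$. This contradicts 2, because $\Lambda_0(d)<\Lambda_0(0)=\frac13+\frac{\log4}{\pi\sqrt3}<0.59$.
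\end{proof}

\begin{proof}[Proof of Proposition \ref{dyadic}]
By Property \ref{compact} the measure $\nu$ is finite, and Property \ref{finite} applies. The last claim follows from (\ref{rhoadic}) with $\ell=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $r=\rho(d)$, and let $\|\cdot\|$ denote the distance to $\Z$. Both parts use the identity, for real $\sigma$ and $\tau$,
\begin{equation}\label{ReP}
-\Re\big(2^{-i\tau}P(\sigma+i\tau)\big)=-P(\sigma)+3^\sigma\big(1-\cos(\tau\log\tfrac32)\big)+a\big(1-\cos(\tau\log2)\big).
\end{equation}
It shows that $h$ is the only zero of $P$ in the strip $h\leq\Re s<2$.\\
~\\
{\bf I.} We prove part 1 by the smoothing method of Wiener--Ikehara theorems with remainder (see Korevaar, 2004). Fix $\gamma\in(0,\gamma^*)$ and $L\in(2\mu-2,1/\gamma)$.\\
{\bf Step 1: continuation of the Mellin transform.} By Theorem \ref{main}, $v(t)=t^{h+o(1)}$ as $t\to\infty$. The hypothesis, (\ref{e}) and the first inequality in (\ref{round}) give $e(t)=O(t^{h-2\eta})$ for $t\geq1$, for some $0<\eta<\min(h,2-h)/2$. Also $e(t)=O(t^2)$ for $t\leq1$. Hence ${\cal E}(s):=\int_0^\infty e(t)t^{-1-s}dt$ is holomorphic and bounded on the strip $|\Re s-h|\leq\eta$. By Tonelli's theorem and (\ref{gs}),
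\begin{equation}\label{tonelli}
\int_0^\infty v(t)t^{-1-s}dt=g(s)\int x^s\,d\nu\qquad(0<s<2).
\end{equation}
So $\int x^sd\nu$ is finite for $s>h$ and infinite for $s<h$, and (\ref{tonelli}) extends to complex $s$ with $h<\Re s<2$. Let $\omega$ be the image of $x^h\nu(dx)$ under $u=-\log x$; it is carried by $[-\log\pi,\infty)$. From (\ref{e}),
\begin{equation}\label{laplace}
\int e^{-zu}\omega(du)=\frac{{\cal E}(h+z)}{g(h+z)\,P(h+z)}\qquad(0<\Re z<\eta).
\end{equation}
The right side is holomorphic near the imaginary axis, except for at most a simple pole at $0$, with residue $c_*\geq0$. The abscissa of convergence of the left side is $0$. By Landau's theorem, the abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence $c_*>0$. Let $\Theta(z)$ be the right side of (\ref{laplace}) minus $c_*/z$.\\
{\bf Step 2: small denominators.} Let $|\tau|\geq1$ and $y=\tau\log2/(2\pi)$. By (\ref{ReP}),
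$$
|P(h+i\tau)|\geq c\,\big(\|y\|^2+\|(\theta-1)y\|^2\big).
$$
Let $n$ be an integer nearest to $y$. If $n=0$, then $\|y\|\geq c$. Otherwise $\|y\|+\|(\theta-1)y\|\geq\|n\theta\|\geq c|n|^{-L/2}$, because $0<\theta-1<1$ and $L/2>\mu-1$. Thus $|P(h+i\tau)|\geq c|\tau|^{-L}$. Since $P'$ is bounded on the strip, a bound of the same form holds on a disc of radius $c|\tau|^{-L}$ around $h+i\tau$. By Stirling's formula, $1/g(s)=O((1+|s|)^3)$ on the strip. Cauchy's inequalities now give
\begin{equation}\label{deriv}
|\Theta^{(j)}(i\tau)|\leq C_j(1+|\tau|)^{3+L(j+1)}\qquad(\tau\in\R,\ j\geq0).
\end{equation}
{\bf Step 3: smoothing.} Choose an even Schwartz function $K\geq0$ with $K(0)>0$ and $\int K=1$, whose Fourier transform $\widehat K$ is supported in $[-1,1]$. For $Q\geq1$ put $K_Q(u):=QK(Qu)$. Fourier inversion on the line $\Re z=\epsilon$, followed by $\epsilon\downarrow0$, gives
$$
K_Q*\omega(u)-c_*\int_{-\infty}^uK_Q(y)\,dy=\frac1{2\pi}\int_{-Q}^Q\Theta(i\tau)\,\widehat K(\tau/Q)\,e^{i\tau u}\,d\tau .
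$$
We integrate by parts $j$ times and use (\ref{deriv}) and the rapid decay of $K$:
\begin{equation}\label{smooth}
|K_Q*\omega(u)-c_*|\leq C_j\,Q^{4+L}\,(Q^L/u)^j\qquad(u>0,\ Q\geq1).
\end{equation}
With $Q=1$, this shows that unit intervals have uniformly bounded $\omega$-mass. Now let $u$ be large and $Q=u^\gamma$. Since $\gamma L<1$, a large $j$ in (\ref{smooth}) gives
\begin{equation}\label{smooth2}
K_Q*\omega(u')=c_*+O(1/Q)\qquad\mbox{uniformly in }u'\geq u/2 .
\end{equation}
In particular, the intervals of length $1/Q$ contained in $[u/2,\infty)$ have $\omega$-mass $O(1/Q)$.\\
{\bf Step 4: conclusion.} Let $\varphi(z):=e^{-(2-h)z}{\bf1}_{z\geq0}$. Splitting $\int|\varphi(z)-\varphi(z-y)|K_Q(y)dy$ at $|y|=|z|/2$, we get
$$
|\varphi(z)-\varphi*K_Q(z)|\leq C\,Q^{-1}e^{-(2-h)|z|/2}+C\,(1+Q|z|)^{-2}.
$$
Put $z=u'-u$ and integrate with respect to $\omega(du')$. The result is $O(1/Q)$: use intervals of length $1/Q$ on $u'\geq u/2$, and unit intervals elsewhere. Together with (\ref{smooth2}), this yields
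$$
\int\varphi(u'-u)\,\omega(du')=\int_0^\infty\varphi(z)\,K_Q*\omega(u+z)\,dz+O(1/Q)=\frac{c_*}{2-h}+O(u^{-\gamma}).
$$
For $\lambda=e^{-u}$, the left side equals $\lambda^{h-2}\int_{(0,\lambda]}x^2d\nu=\lambda^{2d-1}F(\lambda)(1+O(\lambda^2))$. This proves (\ref{logrem}).\\
~\\
{\bf II.} We prove part 2 by perturbing the fGn with complex zeros of $P$.\\
{\bf Step 1: zeros near the line $\Re s=h$.} By the implicit function theorem, for small real $\delta$ the equation $e^{i\delta}3^{h+z}-b\,2^{h+z}+a=0$ has a solution $z(\delta)=-i\,3^h\delta/P'(h)+O(\delta^2)$. In particular $\Re z(\delta)=O(\delta^2)$. Choose integers $n_k\to\infty$ and $j_k$ such that $\delta_k:=2\pi(n_k\theta-j_k)$ satisfies $|\delta_k|\leq n_k^{1-\mu+o(1)}$. Then
$$
s_k:=h+z(\delta_k)+\frac{2\pi i\,n_k}{\log2}=:h-\eta_k+i\tau_k
$$
is a zero of $P$, and $\eta_k>0$ for large $k$ by (\ref{ReP}). After extracting a subsequence we may assume that
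\begin{equation}\label{zeros}
0<\eta_k\leq h/2,\qquad\tau_1\geq2,\qquad\tau_{k+1}\geq2\tau_k,\qquad\eta_k\leq\tau_k^{-1/\gamma^*+o(1)}.
\end{equation}
{\bf Step 2: the process.} For $x\in(0,\pi]$ let $\Pi_s(x):=\sum_{j\in\Z}|x+2\pi j|^{-1-s}$. Then $\Pi_s(x)=x^{-1-s}+O(1)$, uniformly for $h/2\leq\Re s\leq h$. For $\varepsilon>0$ small enough, the density of
$$
\nu(dx):=\Big(\Pi_h(x)+\varepsilon\sum_{k\geq1}k^{-2}\,\Re\Pi_{s_k}(x)\Big)dx
$$
is continuous and lies between two positive multiples of $x^{-1-h}$. Let $X^*$ be the Gaussian sequence with $F(dx)=4\sin^2(x/2)\,\nu(dx)$. For integers $m$, $\int_0^\pi(2-2\cos mx)\Pi_s(x)dx=g(s)m^s$ by (\ref{gs}). Therefore
$$
v(m)=g(h)m^h+\varepsilon\sum_{k\geq1}k^{-2}\,\Re\big(g(s_k)m^{s_k}\big).
$$
Since $P(h)=P(s_k)=0$, (\ref{e}) gives $\rho_m=\rho(d)$ for all $m\geq1$. Moreover
$$
f(x)=x^{-2d}\Big(1+\varepsilon\sum_{k\geq1}k^{-2}\,\Re x^{h-s_k}+O(x)\Big),
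$$
and the sum tends to $0$ with $x$ by dominated convergence.\\
{\bf Step 3: the remainder.} Integrating the last formula,
$$
e^{(2-h)u}F(e^{-u})=\frac1{2-h}+\varepsilon\Delta(u)+O(e^{-u}),\qquad\Delta(u):=\sum_{k\geq1}k^{-2}\,\Re\frac{e^{(s_k-h)u}}{2-s_k},
$$
and $\Delta(u)\to0$ as $u\to\infty$. Suppose that (\ref{logrem}) holds for some $\gamma>\gamma^*$; we may take $\gamma<1$. Then $|\Delta(u)|\leq Cu^{-\gamma}$ for $u>0$, so that
$$
I_k:=\int_0^\infty\Delta(u)e^{-(\eta_k+i\tau_k)u}du=O(\eta_k^{\gamma-1}).
$$
On the other hand, the frequencies $\pm\tau_j$ are at mutual distances at least $2$, and termwise integration gives
$$
I_k=\frac1{4k^2(2-s_k)\eta_k}+O(1).
$$
Hence $1\leq Ck^2\tau_k\,\eta_k^\gamma\leq\tau_k^{1-\gamma/\gamma^*+o(1)}$ by (\ref{zeros}). The right side tends to $0$, a contradiction.
\end{proof}

\noindent For the remaining proofs we need a standardization. If $Y,Y'$ are jointly Gaussian, standard, with correlation $r\in(-1,1)$, the vector
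\begin{equation}\label{xi}
\xi=(\xi_1,\xi_2):=\Big(\frac{Y+Y'}{\sqrt{2+2r}},\frac{Y-Y'}{\sqrt{2-2r}}\Big)\quad\mbox{is standard, and}\quad\psi(Y,Y')=\Psi_r(\xi):=\min\Big(1,\sqrt{\frac{1+r}{1-r}}\,\frac{|\xi_1|}{|\xi_2|}\Big).
\end{equation}

\begin{proof}[Proof of Property \ref{posdef}]
Let $r=\rho(d)$, and let $\xi^{(j)}(t)$ be the vector (\ref{xi}) built from the normalized pair $(Z^{(j)}(t),Z^{(j)}(t+j))$. The cross-covariances of these vectors at lag $t$ are $O((1+|t|)^{h-4})$, locally uniformly in $d$. Lemma \ref{mehler} and dominated convergence give the continuity of $\Gamma_p$.

The function $\Psi_r$ is even in each coordinate, and $\Psi_r(\xi)$ is independent of $|\xi|$. Hence its projection on the second Wiener chaos is $\kappa(\xi_1^2-\xi_2^2)$ for some $\kappa$. We have $\kappa>0$, because $\Psi_r$ is a nondecreasing and nonconstant function of $(\xi_1^2-\xi_2^2)/|\xi|^2$. Each chaos contributes a nonnegative amount to $u'\Gamma_p(d)u$. The processes $\xi_i^{(j)}$ are filters of the same white noise, so by Parseval's identity the second chaos contributes a positive multiple of
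$$
\int_0^\infty\Big(\sum_{j=1}^pu_j\big(f_{1,j}(y)-f_{2,j}(y)\big)\Big)^2dy,
$$
where $f_{i,j}$ is the spectral density of $\xi_i^{(j)}$. Up to a positive factor independent of $j$,
$$
f_{1,j}(y)-f_{2,j}(y)=y^{-1-h}\,j^{-h}\sin^4(jy/2)\,(\cos jy-r).
$$
The trigonometric polynomials appearing here have the distinct degrees $3j$. They are linearly independent, and the integral is positive unless $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
{\bf Step 1:} The measure $\nu$ is infinite. Otherwise $v(m)$ would have a positive limit by the Riemann--Lebesgue lemma, and $\rho_m$ would tend to $-2/3$. So Property \ref{compact} applies, and the profiles are the functions $W_*/W_*(1)$. By Property \ref{rigid} and Assumption $G'$, a profile is fractional if and only if the corresponding function $\rho_*$ is constant.

For small $x$, the density of $\nu$ is at most $Cx^{-1}\nu([x/2,x])\leq Cx^{-1}\Phi(1/x)$. Hence every tangent measure has a density, bounded by $Cy^{-1}\max(1,y^{-4})$. By Lemma \ref{lln}, $\widehat d_N(jm)=\rho^{-1}(\rho_{jm})+o_P(1)$ along admissible sequences, and the numbers $\rho^{-1}(\rho_{jm})$ eventually stay in a compact subset of $(-0.5,0.5)$. Put $\delta_p(m):=\max_{j\leq p}|\rho_{jm}-\rho_m|$. Property \ref{posdef} then gives
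\begin{equation}\label{Tdelta}
c\,\delta_p(m)^2-o_P(1)\leq\frac mN\,\widehat T_N(m)\leq C\,\delta_p(m)^2+o_P(1).
\end{equation}
Every infinite set of positive integers contains the values of an admissible sequence: take its largest element below $\sqrt N$. It is therefore enough to prove the two equivalences below.\\
{\bf Step 2:} {\em For $p\geq3$, $\delta_p(m)\to0$ if and only if every $\rho_*$ is constant.} If $\delta_p(m)\to0$, then $\rho_*(t)=\rho_*(2t)=\rho_*(3t)$ for all $t$. The numbers $2^i3^j$, $i,j\in\Z$, are dense in $(0,\infty)$ and $\rho_*$ is continuous, so it is constant. Conversely, if every $\rho_*$ is constant, each sequence $M\to\infty$ has a subsequence along which $\delta_p(M)\to0$.\\
{\bf Step 3:} {\em $\liminf_m\delta_p(m)=0$ for all $p$ if and only if some $\rho_*$ is constant.} If $\rho_*$ is constant, then $\delta_p(M)\to0$ for all $p$ along the sequence which defines it. Conversely, choose $m_k\geq k$ such that $\delta_{k^2}(m_k)\leq1/k$, and apply Property \ref{compact} to $M=km_k$. Along the resulting subsequence, $\rho_*(t)=\lim\rho_{[kt]m_k}=\lim\rho_{m_k}$ for every $t>0$.

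Since $\delta_p$ is nondecreasing in $p$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{blind}]
Write $X^1=X^*$, and let $X^0$ be the fGn obtained with $\varepsilon=0$ in the same construction. Let $f_\alpha$ be the spectral density of $X^\alpha$, and $n_\alpha(x)=f_\alpha(x)/(4\sin^2(x/2))$. We couple the two processes by
$$
X^\alpha_t=\int_0^\pi\sqrt{f_\alpha(x)}\,\big(\cos(tx)\,dB_1(x)+\sin(tx)\,dB_2(x)\big),
$$
with the same independent Brownian motions $B_1$ and $B_2$. Then
$$
R^{\alpha\alpha'}_m(k):=\Cov\big(Y^\alpha_m(0),Y^{\alpha'}_m(k)\big)=\int_0^\pi\cos(kx)\,\phi_m^{\alpha\alpha'}(x)\,dx,\qquad\phi_m^{\alpha\alpha'}(x):=\big(2\sin\tfrac{mx}2\big)^4\frac{\sqrt{n_\alpha(x)n_{\alpha'}(x)}}{V^\alpha_mV^{\alpha'}_m}.
$$
We have $(V_m^\alpha)^2\sim g(h)m^h$, and $x^{1+h}n_\alpha(x)$ is bounded and tends to $1$ at $0$. By dominated convergence, the four functions $m^{-1}\phi_m^{\alpha\alpha'}(y/m){\bf1}_{y\leq m\pi}$ converge in $L^2(0,\infty)$ to the same limit $(2\sin\frac y2)^4y^{-1-h}/g(h)$. Parseval's identity gives
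$$
\sum_{k\in\Z}R_m^{\alpha\alpha'}(k)^2=O(m),\qquad\sum_{k\in\Z}\big(R_m^{\alpha\alpha'}(k)-R_m^{00}(k)\big)^2=o(m).
$$
Both processes have $\rho_m=r:=\rho(d)$. So their statistics are averages of the same function $\Psi_r$ of the vectors (\ref{xi}), and the cross-covariance matrices ${\bf R}^{\alpha\alpha'}_m(k)$ of these vectors satisfy the same two estimates. Apply Lemma \ref{mehler} and the Cauchy--Schwarz inequality, and let $m\to\infty$, then $n\to\infty$. We get
$$
\sum_{k\in\Z}\big|{\cal C}({\bf R}_m^{\alpha\alpha'}(k))-{\cal C}({\bf R}_m^{00}(k))\big|=o(m).
$$
The two statistics have the same mean. Expanding the variance of their difference, we deduce that $\E\big(IR^1_N(m)-IR^0_N(m)\big)^2=o(m/N)$, and the same holds for the windows $jm$. Hence (\ref{clt}) passes from the fGn to $X^*$, with the exact centering $\Lambda_0(d)$. By the Delta-method, $\sqrt{N/m}\,(\widehat D-dJ_p)$ converges to ${\cal N}(0,\Sigma)$, where $\Sigma=\Lambda_0'(d)^{-2}\Gamma_p(d)$. By Property \ref{posdef}, $\widehat\Sigma^{-1}\to\Sigma^{-1}$ in probability. So $\widehat T_N(m)$ converges in law to the squared distance from a standard Gaussian vector of $\R^p$ to a line through the origin, that is, to $\chi^2(p-1)$.
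\end{proof}

\noindent We end with the two auxiliary lemmas. The first is a standard consequence of Mehler's formula; compare Arcones (1994).

\begin{lemma}\label{mehler}
Let $\Psi:\R^2\to[0,1]$ be even. Let $\xi,\tilde\xi$ be jointly Gaussian standard vectors with cross-covariance matrix ${\bf R}$, and ${\cal C}({\bf R}):=\Cov(\Psi(\xi),\Psi(\tilde\xi))$. Then $|{\cal C}({\bf R})|\leq\|{\bf R}\|^2$, for the operator norm. Moreover there is a sequence $\epsilon_n\to0$, depending only on $\Psi$, such that for any two such matrices and all $n\geq2$,
$$
|{\cal C}({\bf R})-{\cal C}({\bf S})|\leq n\,\|{\bf R}-{\bf S}\|\,(\|{\bf R}\|+\|{\bf S}\|)+\epsilon_n(\|{\bf R}\|^2+\|{\bf S}\|^2).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{mehler}]
The Hermite expansion of $\Psi$ has no term of order $1$. Hence ${\cal C}({\bf R})=\sum_{j\geq2}\langle\Psi^{(j)},{\bf R}^{\otimes j}\Psi^{(j)}\rangle$, for tensors such that $\sum_j\|\Psi^{(j)}\|^2=\Var\,\Psi(\xi)\leq1$. As $\|{\bf R}\|\leq1$, the first bound follows. For the second one, use $\|{\bf R}^{\otimes j}-{\bf S}^{\otimes j}\|\leq j\|{\bf R}-{\bf S}\|\max(\|{\bf R}\|,\|{\bf S}\|)^{j-1}$ when $j\leq n$, and take $\epsilon_n=\sum_{j>n}\|\Psi^{(j)}\|^2$.
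\end{proof}

\begin{lemma}\label{lln}
Suppose that $\nu$ is infinite, that (\ref{inside}) holds, and that no tangent measure has an atom. Then $\Var\,IR_N(m)\to0$ along every admissible sequence.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lln}]
We may argue along a subsequence on which the measures $\pi_m$ of the proof of Property \ref{compact} converge. The autocorrelation $R_m$ of $Y_m$ then satisfies
$$
R_m([mt])\to R_*(t):=\frac1{W_*(1)}\int\cos(ty)\big(2\sin\tfrac y2\big)^4d\nu_* .
$$
By (\ref{inside}), (\ref{xi}) and Lemma \ref{mehler}, the covariance of two terms of $IR_N(m)$ at lag $k$ is at most $C\sum_{i=-1}^1R_m(k+im)^2$ in absolute value. Fix an integer $T$. The average of $Tm$ consecutive terms has variance at most $\frac C{Tm}\sum_{|k|\leq(T+1)m}R_m(k)^2$. Cut the sum defining $IR_N(m)$ into such blocks; the remaining terms contribute $O(Tm/N)$. By Minkowski's inequality and bounded convergence,
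$$
\limsup\Var\,IR_N(m)\leq\frac CT\int_{-T-1}^{T+1}R_*(t)^2\,dt .
$$
Since $\nu_*$ has no atoms, the right side tends to $0$ as $T\to\infty$ by Wiener's lemma.
\end{proof}

\end{document}
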